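# The Worst Case of Power Iterated Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Power iterated color refinement finds the coarsest equitable partition of a connected graph by repeatedly clustering personalized PageRank vectors. It often takes far fewer rounds than ordinary color refinement, whose worst case is $n-1$. We show that long walks can save only a factor of two, asymptotically, in the worst case. For every $n\ge 31$, we construct an unweighted graph on which every refinement by linear filters in the adjacency and degree matrices needs at least $n/2-14$ rounds. With exact PageRank vectors, $n/2$ rounds suffice if each round also counts neighbors, or if the damping factor is irrational and the weights are rational. For every rational damping factor $p/q$, in contrast, integer weights can force $n-3$ rounds. On unweighted graphs, starting from the degree partition, we bound this case by $(1/2+\sqrt{2/q})\,n$ rounds and leave its exact constant open. There, power iteration can be slower than color refinement by a logarithmic factor, and by no more.

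## Introduction

Color refinement (**CR**) splits the vertices of a graph by their numbers of neighbors in each color class until no class splits. The result is the *coarsest equitable partition* (CEP). A single round is a matrix product followed by a clustering step, which suits parallel hardware (Biondi, Tribastone, and Tschaikowski 2026). The rounds themselves are sequential, and there can be many. Krebs and Verbitsky (2015) proved a lower bound of $n-O(\sqrt n)$ on $n$ vertices, and Kiefer and McKay (2020) attained the trivial upper bound $n-1$ for infinitely many $n$.

Kersting, Mladenov, Garnett, and Grohe (2014) proposed to do more in each round. Building on Boldi *et al.* (2006), their algorithm **PICGCR** replaces neighbor counts by PageRank vectors personalized to the current classes. On a grid with a million vertices, their implementation took 21 iterations where CR took 501. Their guarantee is only that the number of rounds is linear. How much can this guarantee be improved, by PageRank or by any other weighting of the walks?

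Earlier work suggests a limit but does not locate it. Deciding CR equivalence is P-complete (Grohe 1999), so polylogarithmically many rounds are unlikely to suffice. Partitions by walk counts go back to Powers and Sulaiman (1982), and Lichter, Ponomarenko, and Schweitzer (2019) used long walks to refine colorings of vertex pairs. Closest to our question, Gai *et al.* (2025) proved that the spectral refinement of Arvind *et al.* (2024) can need $\Omega(n)$ rounds to distinguish two graphs. That procedure is strictly more expressive than CR, and their bound determines no leading constant.

Here we show that the limit is $n/2$, up to an additive constant. Our lower bound covers all damping factors, truncations and spectral filters at once. Exact PageRank matches it when combined with neighbor counts.

For PageRank alone, the answer depends on the arithmetic of the damping factor $\alpha$. On connected graphs with integer weights, the worst case is $n/2-O(1)$ if $\alpha$ is irrational and $n-O(1)$ if it is rational. For unweighted graphs and rational $\alpha$, our bounds leave a gap. With the degree partition as the start, the relative gap tends to zero as the denominator of $\alpha$ grows. We also show that PICGCR can fall behind CR, contrary to a step in its original analysis.

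We first fix notation, then give the lower bound and the upper bounds, and then turn to rational damping factors. The proofs are collected in the appendix.

## Partitions and Power Iterations

Graphs are undirected and connected, with $n\ge2$ vertices and no self-loops. They may have positive edge weights unless called unweighted. We write $A$ for the adjacency matrix, $C=\operatorname{diag}(A\mathbf 1)$ for the degree matrix, and $M=AC^{-1}$. The indicator vector of a set $Z$ is $\mathbf 1_Z$, and $e_u=\mathbf 1_{\{u\}}$.

We identify a partition with its *partition space*, the space of vectors constant on its classes. Finer partitions are larger spaces, and the dimension is the number of classes. For a set $W$ of vectors, $\langle W\rangle$ is the smallest partition space containing $W$. It is obtained by clustering the vertices on which all vectors of $W$ agree.

The CEP $V^*$ is the smallest partition space invariant under $A$. It is also invariant under $C$. A round of CR maps $V$ to $\langle V+AV\rangle$.

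For $0<\alpha<1$, put
$$L=C-\alpha A,\qquad R=(1-\alpha)(I-\alpha M)^{-1}=(1-\alpha)CL^{-1}.$$
Then $Rv$ is the PageRank vector with preference vector $v$. Alg. 1 states PICGCR in this notation.

> **Algorithm 1:** PICGCR$(A,\alpha,V_0)$
>
> 1. Set $k:=0$.
> 2. **while** $RV_k\not\subseteq V_k$ **do** set $V_{k+1}:=\langle V_k+RV_k\rangle$ and $k:=k+1$.
> 3. **return** $V_k$.

We consider the *flat start* $V_0=\langle\mathbf 1\rangle$ of Kersting *et al.* and the *degree start* $V_0=\langle A\mathbf 1\rangle$. Arithmetic is exact. The *number of rounds* of a refinement is the least $k$ with $V_k=V^*$.

Alg. 1 differs in two details from its original presentation. It keeps the old colors explicitly, which from the flat start happens automatically by induction. It also uses $AC^{-1}$, as stationary distributions require, where the original recursion is printed with $C^{-1}A$. The two conventions give the same partitions once degrees are constant on classes.

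We will use the following fact:
$$\text{a partition space }V\subseteq V^*\text{ invariant under }M\text{ or }R\text{ equals }V^*. \tag{1}$$
Indeed, $M$ and $R$ have the same invariant subspaces. The spectral projection of $M$ for the eigenvalue 1 is a polynomial in $M$. By connectivity it maps $\mathbf 1$ to a nonzero multiple of $C\mathbf 1$. So $V$ is invariant under $C$, and hence under $A=MC$. In particular, Alg. 1 returns $V^*$ from either start.

## A Lower Bound for All Filters

Let $\mathcal A$ be the matrix algebra generated by $I$, $A$ and $C$. A *filter refinement* is any sequence of partition spaces with
$$V_0\subseteq\langle A\mathbf 1\rangle,\qquad V_{k+1}\subseteq\langle\mathcal AV_k\rangle .$$
The algebra contains $R$, its truncations, and all functions of the adjacency and Laplacian matrices, normalized or not. A round may use any number of these filters, chosen adaptively. Thus PICGCR is a filter refinement. So are, in exact arithmetic, the variants Hashing, PIfix and PIflex tested by Kersting *et al.*

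**Theorem 1.** *For every even $\ell\ge2$ and every $n\ge14\ell+3$, there is an unweighted graph with $n$ vertices and maximum degree at most $n/(2\ell)+2$ on which every filter refinement needs at least $n/2-5\ell-4$ rounds.*

For $\ell=2$ the bound is $n/2-14$. Sparse graphs are almost as hard: for $10\le\Delta\le n$ and large $n$, maximum degree $\Delta$ allows $(1/2-O(1/\Delta))\,n$ rounds.

The graph is built around a chain of twin vertices with signed edges. Its links alternately transmit the sum and the difference of the values on two twins. This is the pattern of the toral tessellations of McKee and Smyth (2007). A signal that arrives as a sum cannot leave as a difference, however long the walk. Clustering can convert one into the other, because the twins have different colors. The signal therefore advances by only one link per round.

We realize negative edges as holes in complete bipartite graphs. As in the graphs of Kiefer and McKay (2020), refinement makes two passes: the first produces pairs and the second splits them.

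## Matching the Lower Bound

The number two in Theorem 1 has an algebraic reason. If two suitable filters together produce only one new direction, the enlarged space is already invariant.

**Theorem 2.** *From either start, each of the following needs at most $n/2$ rounds:*

*(a) PICGCR with irrational $\alpha$, on graphs with rational weights;*

*(b) the update $V\mapsto\langle V+AV+RV\rangle$, for every $\alpha$ and all weights;*

*(c) the update $V\mapsto\langle V+AV+A^2V\rangle$, for all weights.*

For $n\ge31$, each of these is within 14 rounds of the best possible worst case. By (c), walks of all lengths are essentially no better in the worst case than walks of length two. Part (a) appears to use only one filter. However, a tie between PageRank values at an irrational $\alpha$ is also a tie at another, possibly complex, damping factor.

## Rational Damping Factors

A rational $\alpha$ supplies no second filter. On unweighted graphs, integrality partly replaces it. A round other than the last can create just one new class only when large classes are being split, and this cannot happen often.

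**Theorem 3.** *Let $\alpha=p/q$ in lowest terms. On unweighted graphs, PICGCR from the degree start needs at most $(1/2+\varepsilon)\,n$ rounds, where*
$$\varepsilon=\min\left\{\frac14,\ \frac{\alpha}{2(1-\alpha)},\ \sqrt{\frac2q}\right\}.$$

So in this setting, for every $\delta>0$, all but finitely many damping factors need at most $(1/2+\delta)\,n$ rounds. With weights, the saving disappears.

**Theorem 4.** *For every rational $\alpha$ and every $n\ge4$, there is a graph with $n$ vertices and integer weights on which, from either start, CR needs at most two rounds and PICGCR needs at least $n-3$.*

The weights decay geometrically relative to a constant background, as in the matrices of Kac, Murdock, and Szegő (1953). They are tuned so that longer walks cancel the differences that single edges reveal.

The proof of Theorem 4 in Kersting *et al.* (2014) asserts that after $k$ rounds PICGCR is at least as far along as CR. Their convergence statement holds for connected graphs by (1). The comparison with CR, however, fails even without weights, and we can determine by how much.

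**Theorem 5.** *(a) For every $\alpha$ and every unweighted graph, from the degree start, PICGCR needs at most*
$$\lambda=\left\lceil\frac{2\ln(4n^{3/2})}{1-\alpha}\right\rceil$$
*times as many rounds as CR.*

*(b) For $\alpha=p/q$ and every $m\ge3$, there is an unweighted graph with $n=2(2m+1)(4q)^m$ vertices on which, from either start, CR needs at most three rounds and PICGCR needs at least $m-1$.*

For fixed rational $\alpha$ we have $m=\Theta(\log n)$, so the order of $\lambda$ is optimal.

## Illustration

Tab. 1 summarizes the bounds.

| Method | Weights | Lower bound | Upper bound |
|---|---|---|---|
| Best filter refinement | none or arbitrary | $n/2-14$ | $n/2$ |
| PageRank with neighbor counts | none or arbitrary | $n/2-14$ | $n/2$ |
| PICGCR, irrational $\alpha$ | none or integer | $n/2-14$ | $n/2$ |
| PICGCR, rational $\alpha$ | integer | $n-3$ | $n-1$ |
| PICGCR, rational $\alpha$, degree start | none | $n/2-14$ | $(1/2+\varepsilon)n$ |

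Table 1: Worst-case numbers of rounds on connected graphs with $n\ge31$ vertices.

For comparison with the 21 iterations reported on the grid, take $n=10^6$. Theorem 1 gives a graph on which every filter refinement needs at least 499,986 rounds. With $\ell=5000$, it gives a graph of maximum degree at most 102 that needs at least 474,996.

## Conclusions

Linear filters can halve the worst-case number of rounds of color refinement, and up to an additive constant they can do no more. Exact PageRank achieves this when each round also counts neighbors. Without these counts, a rational damping factor can make it slower than CR.

We have not determined the leading constant for rational $\alpha$ on unweighted graphs. For the value $\alpha=0.95$ used by Kersting *et al.*, and the degree start, it lies between $1/2$ and $3/4$. Our upper bounds for PageRank also assume exact vectors, whereas the lower bound covers truncated ones too.

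## Appendix

### Proof of Theorem 1

*The graph.* Let $h$ be the largest even integer with $2\ell h+2\ell+3\le n$, and let $N=\ell h$. Then $h\ge6$ and $N\ge n/2-3\ell-1$. Put $c=N/2-\ell$. This is a multiple of $\ell$, and $c\ge4$.

The *chain vertices* are the pairs $(i,\sigma)$ with $1\le i\le N$ and $\sigma=\pm1$. The four with $i\in\{1,N\}$ are the *ends*. Let $\varphi(1),\dots,\varphi(N)$ be the sequence $1,\dots,\ell,\ell,\dots,1$ repeated $h/2$ times. With $\bar i=N+1-i$, we have
$$\varphi(\bar i)=\varphi(i),\qquad \varphi(c-j)=\varphi(c+1+j)\quad(0\le j<c). \tag{2}$$
The *blocks* are the $2\ell$ sets $X_{\mu,\sigma}=\{(i,\sigma):\varphi(i)=\mu\}$, each of size $h$.

We define a symmetric matrix $S$ by its *links*. For $1\le i<N$ with $i\ne c$, link $i$ consists of the entries
$$S_{(i,\sigma),(i+1,\tau)}=(\sigma\tau)^i .$$
Link $c$ consists instead of entries 1 along the four-cycle $(c,+),(c+1,+),(c+1,-),(c,-)$. All other entries vanish. Note that $(i,\sigma)$ and $(i+1,\sigma)$ are $S$-neighbors for every $i<N$.

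Let $\mu\mapsto\mu^\circ$ swap $2j-1$ and $2j$ for $1\le j\le\ell/2$. Let $\mu\mapsto\mu^*$ swap $2j$ and $2j+1$ for $1\le j<\ell/2$, and fix $1$ and $\ell$. The $S$-neighbors of a vertex in $X_{\mu,\sigma}$ are as follows.

- Its odd link gives one neighbor in $X_{\mu^\circ,\tau}$ for each $\tau$, with sign $\sigma\tau$.
- Unless it is an end, its even link gives one neighbor in $X_{\mu^*,\tau}$ for each $\tau$, with sign $+1$. This includes link $c$.

Since $\mu^\circ\ne\mu^*$, each vertex has at most one $S$-neighbor in each block.

Let $B$ be the adjacency matrix that joins each $X_{\mu,\sigma}$ completely to $X_{\mu^\circ,-\sigma}$. Then $B=1$ wherever $S=-1$, and $B=0$ wherever $S=1$. Hence $S+B$ is the adjacency matrix of an unweighted graph.

Put the remaining $n-2N\ge2\ell+3$ vertices on a path $y_0,y_1,\dots$, the *spine*. Assign the blocks bijectively to $y_1,\dots,y_{2\ell}$, and join each of these vertices to all of its block. This gives a connected graph with adjacency matrix $A$. We extend $S$ and $B$ by zeros.

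The ends have degree $h+1$. The other chain vertices have degree $h+3\le n/(2\ell)+2$. Spine vertices have degree $1$, $2$ or $h+2$.

*The CEP separates $(1,+)$ from $(N,+)$.* Write $u\sim v$ if $u$ and $v$ share a class of the CEP. The spine consists of the vertices whose degree is 1 or even, so it is a union of classes. The vertex $y_0$ is the only leaf with a neighbor of degree $h+2$. By induction along the spine, all its vertices form singleton classes. So every block is a union of classes.

Let $u\sim v$ be chain vertices and let $Z$ be a class of chain vertices. Both $A\mathbf 1_Z$ and $B\mathbf 1_Z$ agree at $u$ and $v$, so $S\mathbf 1_Z$ does too. This gives the following rule.

$(*)$ If $u\sim v$, and $u',v'$ are $S$-neighbors of $u,v$ respectively that lie in the same block, then $u'\sim v'$.

Suppose that $(1,+)\sim(N,+)$. By (2) and $(*)$, we get $(i,+)\sim(\bar i,+)$ for all $i$. Crossing the odd links gives $(i,-)\sim(\bar i,-)$ for all $i$.

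Now $(c,+)$ has the $S$-neighbor $(c,-)$. Its mirror image $(\bar c,+)$ has the $S$-neighbor $(\overline{c+1},-)$ in the same block, through link $N-c\neq c$. Hence
$$(c,-)\sim(\overline{c+1},-)\sim(c+1,-).$$
By (2) and $(*)$ again, $(c-j,-)\sim(c+1+j,-)$ for $0\le j<c$. Thus $(1,-)\sim(2c,-)$. These vertices have different degrees, a contradiction.

*Invariant subspaces.* Call a subspace *closed* if it is invariant under $A$ and $C$. If $W$ is closed and $U$ is a partition space, every filter refinement satisfies
$$V_k\subseteq W\subseteq U\ \Longrightarrow\ V_{k+1}\subseteq U. \tag{3}$$

For $1\le i\le c-1$ and $\epsilon=\pm1$, put
$$a_i^\epsilon=\sum_\sigma\sigma^{i-1}\big(e_{(i,\sigma)}+\epsilon e_{(\bar i,\sigma)}\big),\qquad b_i^\epsilon=\sum_\sigma\sigma^{i}\big(e_{(i,\sigma)}+\epsilon e_{(\bar i,\sigma)}\big).$$
Each of these is an eigenvector of $C$. Links $i$ and $N-i$ have the same parity. Since $\sum_\sigma\sigma^j$ is 2 for even $j$ and 0 for odd $j$, we obtain
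$$Sa_1^\epsilon=0,\qquad Sb_i^\epsilon=2a_{i+1}^\epsilon,\qquad Sa_{i+1}^\epsilon=2b_i^\epsilon\qquad(1\le i\le c-2).$$
Therefore, for $1\le k\le c-2$, the space
$$Q_k^\epsilon=\operatorname{span}\{a_1^\epsilon,b_1^\epsilon,\dots,a_k^\epsilon,b_k^\epsilon,a_{k+1}^\epsilon\}$$
is invariant under $S$ and $C$.

Let $E$ be spanned by the block indicators and the unit vectors of the spine. The symmetric matrix $A-S$ has its image in $E$, so it vanishes on $E^\perp$. The list of $S$-neighbors and the degrees give
$$SE\subseteq E+\operatorname{span}\{a_1^+\},\qquad CE\subseteq E+\operatorname{span}\{a_1^+,b_1^+\}.$$
Hence $E+Q_k^+$ is closed. Since $Q_k^-\subseteq E^\perp$, the space $Q_k^-$ is closed too. So is $(Q_k^-)^\perp$, because $A$ and $C$ are symmetric.

*The first pass.* For $1\le k\le c-1$, let $U_k=E+\operatorname{span}\{a_i^+,b_i^+:i\le k\}$. This is a partition space. Its classes are the spine vertices, the pairs $\{(i,\sigma),(\bar i,\sigma)\}$ with $i\le k$, and the nonempty remainders of the blocks. We have $V_0\subseteq U_1$ and
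$$U_k\subseteq E+Q_k^+\subseteq U_{k+1}\qquad(1\le k\le c-2).$$
By (3), $V_{c-2}\subseteq U_{c-1}$.

*The second pass.* Let $U'_k=\{a_i^-,b_i^-:i\le k\}^\perp$. This is the partition space whose only nonsingleton classes are the same pairs with $i\le k$. We have $U_{c-1}\subseteq U'_{c-1}$ and
$$U'_{k+1}\subseteq(Q_k^-)^\perp\subseteq U'_k\qquad(1\le k\le c-2).$$
Another $c-2$ applications of (3) give $V_{2c-4}\subseteq U'_1$. All earlier $V_k$ lie in $U'_1$ as well, and $U'_1$ does not separate $(1,+)$ from $(N,+)$. The number of rounds is therefore at least
$$2c-3=N-2\ell-3\ge n/2-5\ell-4.\qquad\square$$

### Proof of Theorem 2

Consider a round that takes $V$ to $V'$ with $\dim V'=\dim V+1$. We show that $V'=V^*$. Then every round but the last adds at least two classes, and $r\ge1$ rounds require $n\ge1+2(r-1)+1=2r$. Write $G_z=(I-zM)^{-1}$.

(a) Here $V'=V+G_\alpha V$. Choose rational bases of $V$ and of $V'^\perp$. Wherever $G_z$ exists, the inclusion $G_zV\subseteq V'$ says that
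$$w^T\operatorname{adj}(I-zM)\,v=0$$
for all basis vectors $v$ of $V$ and $w$ of $V'^\perp$. These are polynomial equations in $z$ with rational coefficients, and $\alpha$ solves them.

If $\alpha$ is transcendental, they hold identically, and we set $\beta=1/2$. Otherwise let $\beta\ne\alpha$ be another root of the minimal polynomial of $\alpha$. Then $\beta$ solves them too, and $\det(I-\beta M)\ne0$ because $\det(I-\alpha M)\ne0$.

In both cases $\beta\notin\{0,\alpha\}$ and, extending scalars to $\mathbb C$, we have $G_\beta V\subseteq V'$. The resolvent identity
$$(\alpha-\beta)G_\beta G_\alpha=\alpha G_\alpha-\beta G_\beta$$
gives $G_\beta G_\alpha V\subseteq V'$. So $V'$ is invariant under $G_\beta$, hence under its inverse, and hence under $M$. Now apply (1).

(b) Suppose first that $V$ is invariant under $C$. Then $MV=AV\not\subseteq V$, so $V'=V+MV$. Since $G_\alpha V\subseteq V'$ and $\alpha G_\alpha M=G_\alpha-I$, the space $V'$ is invariant under $G_\alpha$.

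Otherwise this is the first round from the flat start, and $V'=\operatorname{span}\{\mathbf 1,C\mathbf 1\}$. Here $R\mathbf 1\in V'$ and $RC\mathbf 1=C\mathbf 1$. In both cases (1) applies.

(c) Here $V'=V+AV$ and $A^2V\subseteq V'$, so $AV'\subseteq V'$. $\square$

### Proof of Theorem 3

Let $r\ge1$ be the number of rounds. Every $V_k$ is invariant under $C$, so $L^{-1}V_{k-1}\subseteq V_k$. The *parent* of a class of $V_k$ is the class of $V_{k-1}$ that contains it.

*Claim.* For $1\le k<r$, some class $Z$ of $V_k$ has at most half the size of its parent and satisfies $A\mathbf 1_Z\notin V_k$.

Since $V_k\ne V^*$, neither $V_k$ nor $V_k^\perp$ is invariant under the symmetric matrix $L^{-1}$. Choose $g\perp V_k$ with $L^{-1}g=\nu+w$, where $0\ne\nu\in V_k$ and $w\perp V_k$. For $x\in V_{k-1}$ we have $x^T\nu=(L^{-1}x)^Tg=0$. So $\nu$ sums to zero on every parent.

Let $Z$ be a class on which $|\nu|$ is largest. By the zero sum, $Z$ has at most half the size of its parent. Since $\alpha<1$, every entry of $L\nu$ on $Z$ is nonzero and has the sign of $\nu$ there. From
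$$0=\mathbf 1_Z^Tg=\mathbf 1_Z^TL\nu+(L\mathbf 1_Z)^Tw$$
we get $L\mathbf 1_Z\notin V_k$, which proves the claim.

*Thin rounds.* Call round $k<r$ *thin* if $\dim V_k=\dim V_{k-1}+1$. It splits one class, of common degree $d$, into two parts. By the claim we can name them $X$ and $Y$ so that $|X|\le|Y|$ and $A\mathbf 1_X\notin V_k$. In particular $L\mathbf 1_X\notin V_{k-1}$. Counting dimensions gives
$$V_k=L^{-1}V_{k-1}\oplus\operatorname{span}\{\mathbf 1_X\}.$$

Let $Z$ be a class of $V_{k-1}$ with $A\mathbf 1_Z\notin V_{k-1}$. If $k\ge2$, choose it by the claim. The decomposition yields a scalar $j$ with $L\mathbf 1_Z-jL\mathbf 1_X\in V_{k-1}$, and $j\neq0$ by the choice of $Z$. Hence
$$A\mathbf 1_Z-jA\mathbf 1_X+\frac{jd}{\alpha}\mathbf 1_X\in V_{k-1}. \tag{4}$$

Choose two vertices in one class of $V_k$ at which $A\mathbf 1_X$ differs. Let $a$ and $b\ne0$ be the differences of $A\mathbf 1_Z$ and $A\mathbf 1_X$ between them. Then (4) gives $a=jb\ne0$.

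Next choose $x\in X$ and $y\in Y$. Let $a'$ and $b'$ be the values of these two vectors at $x$ minus their values at $y$. Then (4) gives $a'-jb'+jd/\alpha=0$. Multiplying by $b$, we get
$$a\,(d/\alpha-b')=-a'b. \tag{5}$$

The numbers $a,a',b,b'$ are integers with
$$|a|,|a'|\le|Z|,\qquad |b|,|b'|\le|X|,\qquad |a'|\le d,\qquad b'\le\min\{d,|X|-1\}.$$
So (5) implies $d/\alpha-b'\le d|X|$, and thus $|X|\ge1/\alpha-1$. If $|X|=1$, then $b'\le0$ and $1/\alpha\le1$, which is false. Moreover, (5) can be written as $adq=p(ab'-a'b)$, so $q$ divides the nonzero integer $ab'-a'b$. Altogether,
$$|X|\ge\max\{2,\ 1/\alpha-1\},\qquad 2|X||Z|\ge q. \tag{6}$$

*Counting.* Call a round *$t$-balanced* if it creates a class of size at least $t$ and at most half the size of its parent. At most $n/t$ rounds are $t$-balanced. To see this, break the run into binary splits, beginning each such round by cutting that class from its parent. The sets of size at least $t$ that occur form a forest under inclusion. Its leaves are disjoint, so there are at most $n/t$ of them. Each $t$-balanced round contributes a different node with two children, and these nodes do not outnumber the leaves.

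Let $T$ be the number of thin rounds. By (6), each of them is $\max\{2,1/\alpha-1\}$-balanced. Also, if round $k\ge2$ is thin, then round $k$ or round $k-1$ is $\sqrt{q/2}$-balanced. Thus
$$T\le\min\left\{\frac n2,\ \frac{\alpha n}{1-\alpha},\ 1+2n\sqrt{2/q}\right\}.$$
Since $r\ge1$, the graph is not regular and $\dim V_0\ge2$. Hence $n\ge2+2(r-1)-T+1$, that is, $r\le(n+T-1)/2$. $\square$

### Proof of Theorem 4

We begin with an observation that is also used for Theorem 5. Let $K$ be strictly diagonally dominant. Let $F$ be a set of indices and $w\in F$, and suppose that $K_{vu}=K_{vw}K_{wu}$ for all $v\in F$ and $u\notin F$. Then
$$Ky\text{ vanishes on }F\ \Longrightarrow\ y\text{ vanishes on }F\setminus\{w\}. \tag{7}$$
Indeed, $(Ky)_F=K_{FF}(y_F+\gamma e_w)$ with $\gamma=\sum_{u\notin F}K_{wu}y_u$, and $K_{FF}$ is invertible.

*The graph.* Let $m=n-3$, $\eta=\alpha/(2n)$ and $\theta=\eta/(1+\eta)$, so that $\sum_{j\ge1}\theta^j=\eta$. The vertices are $0,\dots,m+2$. Put $\pi(u)=\min\{u,m+1\}$ and
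$$\omega_0=1+\eta,\qquad\omega_1=\dots=\omega_m=1,\qquad\omega_{m+1}=\omega_{m+2}=\frac{1+\eta}2 .$$
Let $K$ be the symmetric matrix with unit diagonal and
$$K_{uv}=\omega_u\omega_v\theta^{|\pi(u)-\pi(v)|}\quad\text{if }\pi(u)\ne\pi(v),\qquad K_{m+1,m+2}=(2-\omega_{m+1})\eta .$$
Summing geometric series shows that the off-diagonal entries add up to $(1+\eta)\eta<2\eta$ in row 0, and to $2\eta<1$ in every other row.

Let $\beta=(\alpha+2\eta)/(n-1+\alpha)$, which exceeds $2\eta$. Set $A_{uv}=\beta-K_{uv}$ for $u\ne v$. These weights are positive rationals. Scaling them to integers changes neither algorithm.

Every vertex $u\ne0$ has degree $d=(n-1)\beta-2\eta=\alpha(1-\beta)$, and vertex 0 has degree $d_0>d$. Since $A=\beta\mathbf 1\mathbf 1^T+(1-\beta)I-K$, we get
$$L=\alpha K-\alpha\beta\mathbf 1\mathbf 1^T+(d_0-d)e_0e_0^T. \tag{8}$$

*CR is fast.* Let $U_k=\operatorname{span}\{\mathbf 1,e_0,\dots,e_k\}$. The degree partition is $U_0$. The weights $A_{01},\dots,A_{0,m+1}$ are distinct, and swapping $m+1$ with $m+2$ is an automorphism. So one more round of CR reaches $V^*=U_m$.

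*PICGCR is slow.* Let $0\le k<m$ and $Ly\in U_k$. By (8), $Ky$ is constant on $F=\{k+1,\dots,m+2\}$. On this set $K\mathbf 1=1+2\eta$. So for a suitable scalar $\xi$, the vector $K(y-\xi\mathbf 1)$ vanishes on $F$. By (7) with $w=k+1$, we get $y\in U_{k+1}$.

Thus $L^{-1}U_k\subseteq U_{k+1}$. Since $U_{k+1}$ is invariant under $C$, also $RU_k\subseteq U_{k+1}$. By induction $V_k\subseteq U_k$, so at least $m$ rounds are needed. $\square$

### Proof of Theorem 5

(a) We approximate an inverse by a polynomial, in the manner of Demko, Moss, and Smith (1984). The matrix $M$ is self-adjoint for the norm $\|x\|^2=x^TC^{-1}x$, with spectrum in $[-1,1]$. Hence
$$\|I-R\|\le\rho:=\frac{2\alpha}{1+\alpha}\le e^{-(1-\alpha)/2}.$$
We have
$$M=\frac1\alpha\Big(I-(1-\alpha)\sum_{j\ge0}(I-R)^j\Big).$$
Dropping the terms with $j>\lambda$ leaves a polynomial $f(R)$ of degree $\lambda$ with $\|M-f(R)\|\le2\rho^\lambda$.

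Let $Z$ be a class of $V_k$ and $x=C\mathbf 1_Z\in V_k$. Then $Mx=A\mathbf 1_Z$, $\|x\|<n$ and $f(R)x\in V_{k+\lambda}$. Since $\|\cdot\|_\infty\le\sqrt n\,\|\cdot\|$,
$$\|A\mathbf 1_Z-f(R)x\|_\infty<2\rho^\lambda n^{3/2}\le\tfrac12 .$$
So the integer entries of $A\mathbf 1_Z$ differ by less than 1 within each class of $V_{k+\lambda}$, and are therefore equal there. Hence $\langle V_k+AV_k\rangle\subseteq V_{k+\lambda}$, where $V_k=V^*$ after termination. The claim follows by induction.

(b) We first build a weighted graph on a vertex $z$ and vertices $(i,\pm)$ for $1\le i\le m$. Let $\theta=\alpha/4$ and $K_{ij}=\theta^{|i-j|}$. The off-diagonal row sums of $K$ are below $2\alpha/3$. The edges are as follows.

- For $i\ne j$, join $(i,+)$ to $(j,-)$ with weight $K_{ij}$.
- Join $z$ to both $(i,+)$ and $(i,-)$ with weight $\alpha-\sum_{j\ne i}K_{ij}>\alpha/3$.
- Add $\alpha$ to the weight between $z$ and $(1,+)$.

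Then $z$ has degree above $3\alpha$, the vertex $(1,+)$ has degree $2\alpha$, and all others have degree $\alpha$.

Starting from the degree partition, one round of CR isolates each $(j,-)$ with $j\ge2$ by its weight to $(1,+)$. In the next round, the weights to $(m,-)$ and $(2,-)$ separate all remaining vertices. So CR reaches the partition into singletons within three rounds from either start.

For a vector $y$, let $(Dy)_i=y_{(i,+)}-y_{(i,-)}$. For $1\le k\le m$, let $U_k$ be the partition space on which $(Dy)_i=0$ for all $i>k$. It is invariant under $C$, and $V_0\subseteq U_1$. For $i\ge2$ we compute
$$(DLy)_i=\alpha(Dy)_i+\alpha\sum_{j\ne i}K_{ij}(Dy)_j=\alpha(KDy)_i .$$
For $k<m$, apply (7) with $F=\{k+1,\dots,m\}$ and $w=k+1$. It shows that $Ly\in U_k$ implies $y\in U_{k+1}$. Hence $RU_k\subseteq U_{k+1}$ and $V_{m-2}\subseteq U_{m-1}$. This space does not separate $(m,+)$ from $(m,-)$, so at least $m-1$ rounds are needed.

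To remove the weights, multiply them by $s=(4q)^m$. They become integers below $2s$. Replace each vertex $u$ by copies $u_x$ for $x\in\mathbb Z_{2s}$. Orient each edge $uv$ arbitrarily and, if its weight is $w$, join $u_x$ to $v_x,\dots,v_{x+w-1}$ for every $x$.

The result is an unweighted graph with $2s(2m+1)$ vertices. It is connected because all weights at $z$ are at least 2. Its adjacency and degree matrices preserve the vectors that are constant on the copies of each vertex, and act on them exactly as in the weighted graph. Both algorithms therefore take the same numbers of rounds as before. $\square$
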